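\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{frontmatter}
\title{Active Damping of a DC Network with a Constant Power Load:
A Short Admittance Proof of Local Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of the two local stability results of Machado,
Arocas-P\'erez, He, Ortega and Gri\~n\'o for a direct-current (DC) network with
one constant power load and a shunt damper. As in their work, the model is
averaged, the duty cycle is not saturated, and the load power is constant and
nonnegative. We show that an eigenvalue of the linearized closed loop in the
closed right half-plane would be a zero of the bus admittance, whose real part
is positive there. The argument covers all their gains and all assignable
equilibria, whether the load power is known or estimated. In the second case it
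improves local asymptotic stability to local exponential stability.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The subject of this note is the stabilization of a DC bus that feeds a Constant
Power Load (CPL). Such a load draws more current when its voltage drops, so
small perturbations see a negative conductance, which can destabilize the bus,
see \citep{Middlebrook} and \citep{Emadi}. One remedy, studied in
\citep{Carmeli} and \citep{Zhang}, is to place a controlled converter, called a
shunt damper, next to the load.

A nonlinear passivity-based controller for this damper was designed in
\citep{Machado18}. Proposition~10 of that paper states that the desired
equilibrium is locally exponentially stable when the load power is known.
Proposition~13 states that it is asymptotically stable when the power is
replaced by an Immersion and Invariance estimate. The proof has three stages.
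First, three of the four state equations are put in Euler--Lagrange form and
compared with an auxiliary system through a Lyapunov function. Second, the
convergence of the remaining state is established in an energy coordinate.
Third, the control law is expanded in the estimation error, and a theorem on
nonlinear cascades from \citep{Sepulchre} is applied. We know of no other proof
for this controller. The later work \citep{Machado21} treats a different one,
based on input--output linearization and an adaptive observer.

A second line of work studies DC networks through their small-signal
impedances, starting with \citep{Middlebrook}. It goes back to \citep{Brune}
that the admittance of a passive circuit has nonnegative real part in the right
half-plane. Stability criteria of this kind for DC networks are found in
\citep{Riccobono}, \citep{Cavanagh} and, recently, \citep{Sun}. The view of
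active damping as a virtual resistor is also standard, see, {\em e.g.},
\citep{Cucuzzella}.

The contribution of this note is to show that this classical idea reduces both
results of \citep{Machado18} to the sign of one scalar expression. The point is
that the controller supplies at least {\em twice} the conductance that the CPL
takes away. We construct no auxiliary system, Lyapunov function or energy
coordinate, and we use no cascade theorem or impedance criterion. The only
result quoted is Lyapunov's indirect method. Under the original hypotheses we
obtain local {\em exponential} stability in the adaptive case as well. The
controller, the estimator and its error equation are those of
\citep{Machado18}. So is the observation that the damper voltage drops out of
the first three closed-loop equations, which is traced there to
\citep{Cisneros}.

Section~\ref{sec:problem} recalls the model and Section~\ref{sec:controller}
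the controller. The two results are proved in Section~\ref{sec:main} and
applied to a numerical example in Section~\ref{sec:example}.
Section~\ref{sec:conclusions} closes with some questions that the argument
leaves open.

\section{Problem Formulation}\label{sec:problem}

\subsection{Description of the system}

A voltage source $E$ feeds, through a lossy inductor, a bus to which a
capacitor, the CPL and the damper are attached. The averaged model is
\begin{equation}\label{eq:model}
\begin{aligned}
L_1\dot x_1 &= -r_1x_1-x_2+E,\\
C_1\dot x_2 &= x_1-\frac{P}{x_2}-x_3,\\
L_2\dot x_3 &= -r_2x_3+x_2-ux_4,\\
C_2\dot x_4 &= -\frac{x_4}{r_3}+ux_3.
\end{aligned}
\end{equation}
Here $x_1$ is the line current, $x_2$ is the bus voltage, and $x_3$ and $x_4$
are the inductor current and capacitor voltage of the damper. Throughout, the
constants $E$, $r_j$, $L_j$, $C_j$ are positive and the load power $P\geq0$ is
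constant. The state ranges over
\[
\mathcal X:=\{x\in\mathbb R^4:\ x_2>0,\ x_4>0\}.
\]
As in \citep{Machado18}, the duty cycle $u$ may take any real value.

\subsection{Assignable equilibria}

A point $\bar x\in\mathcal X$ is {\em assignable}, written
$\bar x\in\mathcal E$, if it is an equilibrium of \eqref{eq:model} for some
constant input $\bar u\in\mathbb R$. This means that
\begin{equation}\label{eq:equil}
\begin{aligned}
r_1\bar x_1&=E-\bar x_2, &\qquad \bar x_3&=\bar x_1-P/\bar x_2,\\
\bar u\bar x_4&=\bar x_2-r_2\bar x_3, & \bar u\bar x_3&=\bar x_4/r_3.
\end{aligned}
\end{equation}
Eliminating $\bar u$ gives $\bar x_4^2=r_3\bar x_3(\bar x_2-r_2\bar x_3)$.
Hence a bus voltage $\bar x_2>0$ can be assigned exactly when the resulting
current satisfies $0<\bar x_3<\bar x_2/r_2$.

\subsection{Control objective}

The objective is to make a given $\bar x\in\mathcal E$ locally exponentially
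stable. An equilibrium $\bar z$ of $\dot z=F(z)$ has this property if there are
$\delta,M,\lambda>0$ such that every solution with $|z(0)-\bar z|<\delta$
exists for all $t\geq0$ and satisfies
\[
|z(t)-\bar z|\leq Me^{-\lambda t}|z(0)-\bar z|.
\]
We use Lyapunov's indirect method in the following form
\cite[Theorem~4.7 and Corollary~4.3]{Khalil}: {\em if $F$ is continuously
differentiable near an equilibrium $\bar z$, and all eigenvalues of its
Jacobian at $\bar z$ have negative real part, then $\bar z$ is locally
exponentially stable.}

\section{Controller and Power Estimator}\label{sec:controller}

Fix $\bar x\in\mathcal E$ and gains $k_1,k_2\geq0$. Let $p$ denote the value of
the load power that is supplied to the controller, and put
\begin{align*}
\phi&:=\bar x_1-\frac{p\bar x_2}{x_2^2}+k_1(x_2-\bar x_2),\\
\phi'&:=\frac{\partial\phi}{\partial x_2}=k_1+\frac{2p\bar x_2}{x_2^3}.
\end{align*}
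The control law of \citep{Machado18} is $u=\gamma(x,p):=w/x_4$, where
\begin{equation}\label{eq:w}
\begin{aligned}
w:={}&\bar x_2-r_2\phi+k_2(x_3-\phi)\\
&-\frac{L_2}{C_1}\,\phi'\cdot\Bigl(x_1-\frac{p}{x_2}-x_3\Bigr).
\end{aligned}
\end{equation}
The functions $\phi$ and $w$ are called $\phi_1$ and $\phi_2$ in that paper.
Note that $w$ does not involve $x_4$, and that $\gamma$ is smooth on
$\mathcal X\times\mathbb R$.

If $P$ is known, one takes $p=P$. Otherwise one fixes $k_3>0$ and takes
$p=\hat P$, where
\begin{equation}\label{eq:est}
\begin{aligned}
\hat P&=P_{\rm I}-\tfrac12k_3C_1x_2^2,\\
\dot P_{\rm I}&=k_3x_2(x_1-x_3)+\tfrac12k_3^2C_1x_2^2-k_3P_{\rm I}.
\end{aligned}
\end{equation}
The first line is a smooth, smoothly invertible change of variables between
$(x,P_{\rm I})$ and $(x,\hat P)$. We use the latter as the state.

\section{Main results}\label{sec:main}

We first treat the case of a known power, which is Proposition~10 of
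\citep{Machado18}. Their Proposition~13 then follows from the same Jacobian.

\subsection{Stabilization with a known CPL power}

\begin{prop}\label{prop:known}
Let $P\geq0$, $\bar x\in\mathcal E$ and $k_1,k_2\geq0$. Then $\bar x$ is a
locally exponentially stable equilibrium of \eqref{eq:model} with
$u=\gamma(x,P)$.
\end{prop}

\begin{pf}
Write the closed loop as $\dot x=F(x)$. At $\bar x$, equations
\eqref{eq:equil} give $\phi=\bar x_3$ and
$w=\bar x_2-r_2\bar x_3=\bar u\bar x_4$, so $F(\bar x)=0$. The components $F_1$
and $F_2$ are read from \eqref{eq:model}, and \eqref{eq:w} gives
\begin{align}
L_2F_3&=x_2-\bar x_2-(r_2+k_2)(x_3-\phi)+L_2\phi'F_2,\label{eq:F3}\\
C_2F_4&=-\frac{x_4}{r_3}+\frac{wx_3}{x_4}.\label{eq:F4}
\end{align}
Let $A$ be the Jacobian of $F$ at $\bar x$. Only $F_4$ involves $x_4$, so the
eigenvalues of $A$ are those of its leading $3\times3$ block together with
\begin{equation}\label{eq:slow}
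\frac{\partial F_4}{\partial x_4}(\bar x)
=-\frac1{C_2}\Bigl(\frac1{r_3}+\frac{\bar u\bar x_3}{\bar x_4}\Bigr)
=-\frac{2}{r_3C_2}<0.
\end{equation}

Suppose that the block has an eigenvalue $s$ with $\re s\geq0$, and let
$\xi\in\mathbb C^3\setminus\{0\}$ be an eigenvector. Put
\[
G:=\frac{P}{\bar x_2^2},\quad Z_1:=L_1s+r_1,\quad Z_2:=L_2s+r_2+k_2.
\]
For $j=1,2,3$, the differential of $F_j$ at $\bar x$ maps $\xi$ to $s\xi_j$.
Since $F_2(\bar x)=0$, the differential of the product $\phi'F_2$ in
\eqref{eq:F3} maps $\xi$ to $(k_1+2G)s\xi_2$. The eigenvector equations
therefore read
\begin{equation}\label{eq:eig}
\begin{aligned}
Z_1\xi_1&=-\xi_2,\\
(C_1s-G)\,\xi_2&=\xi_1-\xi_3,\\
Z_2\bigl[\xi_3-(k_1+2G)\xi_2\bigr]&=\xi_2.
\end{aligned}
\end{equation}
Both $Z_1$ and $Z_2$ have positive real part, and hence so do their inverses.
The first and third equations express $\xi_1$ and $\xi_3$ as multiples of
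$\xi_2$. Thus $\xi_2\neq0$, and the second equation becomes
\begin{equation}\label{eq:Y}
(C_1s+k_1+G)+\frac1{Z_1}+\frac1{Z_2}=0.
\end{equation}
This is impossible, because the left side has positive real part. So all
eigenvalues of $A$ have negative real part, and the indirect method
applies. \qed
\end{pf}

\begin{rem}
The left side of \eqref{eq:Y} is the total admittance at the bus. The line
contributes $1/Z_1$, the capacitor $C_1s$, the CPL $-G$, and the controlled
damper $k_1+2G+1/Z_2$. The limit case $P=k_1=0$, in which the damping matrix
used in \citep{Machado18} is singular, needs no separate treatment.
\end{rem}

\subsection{Stabilization with an unknown CPL power}

\begin{prop}\label{prop:adaptive}
Let $P\geq0$, $\bar x\in\mathcal E$, $k_1,k_2\geq0$ and $k_3>0$. Then
$(x,\hat P)=(\bar x,P)$ is a locally exponentially stable, and hence
asymptotically stable, equilibrium of \eqref{eq:model}, \eqref{eq:est} with
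$u=\gamma(x,\hat P)$.
\end{prop}

\begin{pf}
From \eqref{eq:est} and the second line of \eqref{eq:model},
\begin{align*}
\dot P_{\rm I}&=k_3\bigl[x_2(x_1-x_3)-\hat P\bigr],\\
k_3C_1x_2\dot x_2&=k_3\bigl[x_2(x_1-x_3)-P\bigr].
\end{align*}
Subtracting, we get $\dot{\hat P}=-k_3(\hat P-P)$. For $\hat P=P$, the equation
for $x$ is $\dot x=F(x)$. Hence $(\bar x,P)$ is an equilibrium of a smooth
vector field whose Jacobian there is
\[
\begin{bmatrix}A&b\\0&-k_3\end{bmatrix}
\]
for some $b\in\mathbb R^4$. Its eigenvalues are $-k_3$ and those of $A$, so the
indirect method applies again. \qed
\end{pf}

Both results are now proved. The following remarks concern their scope.

\begin{rem}
If $0<\bar u<1$, then stability and the continuity of $\gamma$ give $0<u(t)<1$
for all $t\geq0$, whenever the initial state is close enough to the
equilibrium. The physical limits of the duty cycle are then respected.
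\end{rem}

\begin{rem}
The two propositions are local, like their counterparts in \citep{Machado18},
and for $k_1+P>0$ they cannot be made global on $\mathcal X$. Indeed, in that
case $\phi'>0$ for $p=P$, so by \eqref{eq:w} we have $wx_3<0$ at a point with
$x_2=\bar x_2$, $x_3=1$ and $x_1$ large. Along the solution of the first three
equations from this point, $wx_3\leq-c$ on an interval $[0,T]$, with $c,T>0$
independent of $x_4(0)$. By \eqref{eq:F4}, $C_2x_4\dot x_4\leq-c$ there. If
$C_2x_4(0)^2<2cT$, then $x_4$ reaches zero before time $T$. The choice
$\hat P(0)=P$ gives the same solution in the adaptive case.
\end{rem}

\section{Numerical example}\label{sec:example}

The proof also locates the eigenvalues. Let
\[
\sigma:=\min\Bigl\{\frac{r_1}{L_1},\ \frac{r_2+k_2}{L_2},\
\frac{k_1+G}{C_1}\Bigr\}.
\]
If $\re s>-\sigma$, then $Z_1$, $Z_2$ and $C_1s+k_1+G$ all have positive real
part, and \eqref{eq:eig} leads to the same contradiction. So the eigenvalues of
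the linearized adaptive loop are $-2/(r_3C_2)$, $-k_3$, and three numbers with
real part at most $-\sigma$.

Take the data of \citep{Machado18}, listed in Table~\ref{tab:data}. By
\eqref{eq:equil}, the voltage $\bar x_2=12$~V can be assigned for
$0\leq P<480$~W. On this whole range $\sigma=r_1/L_1>3500~{\rm s}^{-1}$, while
$k_3=1000~{\rm s}^{-1}$ and $2/(r_3C_2)=2~{\rm s}^{-1}$. The slowest mode is
therefore that of the damper capacitor. By \eqref{eq:slow}, no choice of gains
can move it.

\begin{table}[htb]
\centering
\caption{Data for the example (gains in SI units)}\label{tab:data}
\begin{tabular}{c|c|c}
\hline
$r_1=0.3\ \Omega$ & $L_1=85\ \mu$H & $C_1=200\ \mu$F\\
$r_2=5\ {\rm m}\Omega$ & $L_2=100\ \mu$H & $C_2=1$ mF\\
$r_3=1\ {\rm k}\Omega$ & $E=24$ V & $\bar x_2=12$ V\\
$k_1=30$ & $k_2=0.78$ & $k_3=1000$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and future work}\label{sec:conclusions}

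For the averaged model \eqref{eq:model} with a constant $P\geq0$, we have
derived the local exponential stability of the controller of
\citep{Machado18}, with and without adaptation, from the positive real part of
the bus admittance. The damper capacitor and the estimator each add one
explicit negative eigenvalue.

Two questions are not addressed by this argument:

- The size of the region of attraction. The Lyapunov function of
\citep{Machado18} is not needed for the two results above, but it carries
large-signal information on $(x_1,x_2,x_3)$ that a linearization cannot give.

- Networks with several buses and CPLs, for which the scalar in \eqref{eq:Y}
has to be replaced by a nodal admittance matrix, as in \citep{Sun}.

\begin{thebibliography}{99}

\bibitem[Brune(1931)]{Brune}
O.~Brune. Synthesis of a finite two-terminal network whose driving-point
impedance is a prescribed function of frequency. {\em Journal of Mathematics
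and Physics}, 10, 191--236, 1931.

\bibitem[Carmeli et~al.(2012)]{Carmeli}
M.S.~Carmeli, D.~Forlani, S.~Grillo, R.~Pinetti, E.~Ragaini and E.~Tironi.
A stabilization method for DC networks with constant-power loads. In {\em IEEE
International Energy Conference and Exhibition (ENERGYCON)}, 2012.

\bibitem[Cavanagh et~al.(2018)]{Cavanagh}
K.~Cavanagh, P.~Vorobev and K.~Turitsyn. Stability of DC networks with generic
load models. arXiv:1803.01918, 2018.

\bibitem[Cisneros et~al.(2013)]{Cisneros}
R.~Cisneros, F.~Mancilla-David and R.~Ortega. Passivity-based control of a
grid-connected small-scale windmill with limited control authority. {\em IEEE
Journal of Emerging and Selected Topics in Power Electronics}, 1(4), 247--259,
2013.

\bibitem[Cucuzzella et~al.(2019)]{Cucuzzella}
M.~Cucuzzella, K.C.~Kosaraju and J.M.A.~Scherpen. Voltage control of DC
networks: robustness for unknown ZIP-loads. arXiv:1907.09973, 2019.

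\bibitem[Emadi et~al.(2006)]{Emadi}
A.~Emadi, A.~Khaligh, C.H.~Rivetta and G.A.~Williamson. Constant power loads
and negative impedance instability in automotive systems: definition, modeling,
stability, and control of power electronic converters and motor drives.
{\em IEEE Transactions on Vehicular Technology}, 55(4), 1112--1125, 2006.

\bibitem[Khalil(2002)]{Khalil}
H.K.~Khalil. {\em Nonlinear Systems}. Prentice Hall, 3rd edition, 2002.

\bibitem[Machado et~al.(2018)]{Machado18}
J.E.~Machado, J.~Arocas-P\'erez, W.~He, R.~Ortega and R.~Gri\~n\'o. Active
damping of a DC network with a constant power load: an adaptive passivity-based
control approach. arXiv:1809.04920, 2018.

\bibitem[Machado et~al.(2021)]{Machado21}
J.E.~Machado, R.~Ortega, A.~Astolfi, J.~Arocas-P\'erez, A.~Pyrkin,
A.A.~Bobtsov and R.~Gri\~n\'o. An adaptive observer-based controller design for
active damping of a DC network with a constant power load. {\em IEEE
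Transactions on Control Systems Technology}, 29(6), 2312--2324, 2021.

\bibitem[Middlebrook(1976)]{Middlebrook}
R.D.~Middlebrook. Input filter considerations in design and application of
switching regulators. In {\em IEEE Industry Applications Society Annual
Meeting}, 366--382, 1976.

\bibitem[Riccobono and Santi(2012)]{Riccobono}
A.~Riccobono and E.~Santi. A novel passivity-based stability criterion (PBSC)
for switching converter DC distribution systems. In {\em IEEE Applied Power
Electronics Conference and Exposition (APEC)}, 2012.

\bibitem[Sepulchre et~al.(1997)]{Sepulchre}
R.~Sepulchre, M.~Jankovi\'c and P.V.~Kokotovi\'c. {\em Constructive Nonlinear
Control}. Springer, 1997.

\bibitem[Sun et~al.(2026)]{Sun}
Z.~Sun, S.~Jiang, X.~Peng, X.~He and H.~Geng. Passivity-based decentralized
stability criterion and active-damping design for DC microgrids.
arXiv:2611.30503, 2026.

\bibitem[Zhang et~al.(2013)]{Zhang}
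X.~Zhang, X.~Ruan, H.~Kim and C.K.~Tse. Adaptive active capacitor converter for
improving stability of cascaded DC power supply system. {\em IEEE Transactions
on Power Electronics}, 28(4), 1807--1816, 2013.

\end{thebibliography}

\end{document}
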